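# The Ranking of Incomplete-Data Estimators in Small Multivariate Normal Samples with Monotone Missingness

Claude

*Autonomous unpublished manuscript*

## *Abstract*

In large samples, observed-data maximum likelihood (ML) is at least as accurate as ML imputation, which is at least as accurate as posterior draw (PD) imputation. In small samples, this ranking has been supported by univariate calculations and bivariate simulations. We prove it for normal data in any dimension, with any monotone missing pattern and any number of imputations. We assume enough data to keep second moments finite, and a prior from a class that includes the usual defaults. For means, the ranking holds under every convex loss. If values are missing completely at random, it also holds for the mean squared error of the variance of every linear combination, and for the total mean squared error of the covariance matrix. When whole cases are missing and the estimators are adjusted to have equal bias, the covariance estimators are ranked under every convex loss. Four counterexamples mark the limits of these results.

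# 1 INTRODUCTION

An analyst with incomplete data can maximize the likelihood of the observed values, or can fill in the missing values several times and average the results. The second approach, multiple imputation (MI), has two forms. *PD imputation* uses a fresh posterior draw of the parameters for each imputed data set (Rubin 1987). *ML imputation* uses the ML estimate for all of them. Asymptotically, observed-data ML ranks first in efficiency, ML imputation second, and PD imputation third (Wang and Robins 1998; von Hippel and Bartlett 2021).

The asymptotic argument ignores bias, so it does not settle the ranking in small samples. Von Hippel (2013) derived exact biases and standard errors for a single normal variable and, by evaluating them, reported the same ranking in mean squared error (MSE). Von Hippel (2016) studied two variables, using approximate bias formulas and simulation. Kim (2004) found the exact variance of PD regression coefficients when only the response is incomplete. For monotone patterns, exact properties of likelihood-based estimators have been studied by Kanda and Fujikoshi (1998), Chang and Richards (2009), and Tang (2017). We know of no finite-sample proof of the three-way ranking for such patterns.

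In this paper we give one for multivariate normal data. The main difficulty is the covariance matrix. Imputed values serve as predictors for later imputations, so errors compound, and the three methods have different biases. We overcome this with an exact recursion that alternately adds a variable and drops cases. The recursion shows that whatever a lower-ranked method gains in bias, it loses in variance.

Theorem 1 treats the unadjusted estimators under a range of priors that includes the usual defaults. Its conclusions about the covariance matrix require values to be missing completely at random. Theorem 2 treats adjusted estimators when whole cases are missing. It covers all three estimands of von Hippel (2013), and every prior tabulated there for which the estimates have finite means.

# 2 POINT ESTIMATES

Consider $n$ independent cases from $N_p(\mu,\Sigma)$, with $\Sigma$ nonsingular. The pattern is *monotone*: variable $Y_j$ is observed in cases $1,\dots,n_j$, where $n\ge n_1\ge\dots\ge n_p>p$. Values are *missing completely at random* (MCAR) if the pattern is independent of the data, and we then treat the pattern as fixed.

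Put $N=n-1$ and $f_j=n_j-j$. We write $V$ for variance, and $A\preceq B$ when $B-A$ is positive semidefinite.

## 2.1 Observed-data estimators

### 2.1.1 ML estimators

Regress $Y_j$ on $Y_{<j}=(Y_1,\dots,Y_{j-1})'$ in the first $n_j$ cases. Let $\hat\alpha_j$ be the intercept, $\hat\beta_j$ the slopes and $W_j$ the residual sum of squares, and put $\hat\sigma_j^2=W_j/n_j$. The ML estimators are built one variable at a time (Anderson 1957):

$$
\hat\mu_j=\hat\alpha_j+\hat\beta_j'\hat\mu_{<j},\qquad
\hat\Sigma_{\le j}=\begin{pmatrix}\hat\Sigma_{<j}&\hat\Sigma_{<j}\hat\beta_j\\ \hat\beta_j'\hat\Sigma_{<j}&\hat\beta_j'\hat\Sigma_{<j}\hat\beta_j+\hat\sigma_j^2\end{pmatrix}.\tag{1}
$$

### 2.1.2 PD estimators

Give the regression parameters $(\alpha_j,\beta_j,\sigma_j^2)$ the prior density $\prod_j(\sigma_j^2)^{-1-(\nu_j-f_j)/2}$. The posterior draws are then independent across $j$, with

$$
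\sigma_j^{*2}\sim W_j/\chi^2_{\nu_j},\qquad
(\alpha_j^*,\beta_j^*)\mid\sigma_j^*\sim N\big((\hat\alpha_j,\hat\beta_j),\ \sigma_j^{*2}(X_j'X_j)^{-1}\big),\tag{2}
$$

where $X_j$ is the design matrix of regression $j$. Four familiar priors have this form:

- the prior that is flat in each $\log\sigma_j$, with $\nu_j=f_j$;
- the Jeffreys prior $|\Sigma|^{-(p+1)/2}$, with $\nu_j=n_j+j-p-1$;
- the uniform prior on $(\mu,\Sigma)$, with $\nu_j=n_j+j-2p-2$;
- Kim's (2004) prior applied to each regression, with $\nu_j=f_j+2$.

## 2.2 Imputation-based estimates

For $j=1,\dots,p$ in turn, each missing $Y_j$ is replaced by

$$
\hat\alpha_j+\hat\beta_j'Y_{<j}+\hat\sigma_j\epsilon\quad\text{or}\quad
\alpha_j^*+\beta_j^{*\prime}Y_{<j}+\sigma_j^*\epsilon,\tag{3}
$$

under ML imputation or PD imputation respectively. The errors $\epsilon$ are independent standard normal, and $Y_{<j}$ includes any values already imputed.

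From each completed data set we compute sample means, least squares coefficients, and the sample covariance matrix with divisor $N$. The MI estimator averages these over $D$ independent imputations. For $D=\infty$, the average is replaced by the conditional expectation given the observed data $Y_{obs}$.

The subscripts $obs$, $M$ and $PD$ denote observed-data ML, ML imputation and PD imputation.

# 3 RANKING THE ESTIMATORS

## 3.1 Unadjusted estimators

We assume that

$$
n_p\ge p+4\qquad\text{and}\qquad 4<\nu_j\le n_j+1\quad\text{for all }j.\tag{4}
$$

The lower bounds keep second moments finite. All four priors above meet the upper bound, and the first three have $\nu_j\le n_j-1$.

For a matrix $Q\succeq0$, define the risk

$$
R_Q(\hat\Sigma)=E\operatorname{tr}\big[\{Q(\hat\Sigma-\Sigma)\}^2\big].
$$

With $Q=aa'$, this is the MSE for the variance of $a'Y$. With $Q=I$, it is the sum of the MSEs of all entries of $\hat\Sigma$. With $Q=\Sigma^{-1}$, it is the usual invariant quadratic risk.

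**Theorem 1.** *Assume a monotone pattern and condition (4), and let $D\in\{1,2,\dots,\infty\}$.*

*(a) Let $\theta$ consist of $\mu$ and the coefficients for regressing the incomplete variables on the fully observed variables, if there are any. Whatever the missingness mechanism, every convex function $\phi\ge0$ satisfies*

$$
\phi(\hat\theta_{obs})\le E[\phi(\hat\theta_M)\mid Y_{obs}]\le E[\phi(\hat\theta_{PD})\mid Y_{obs}].
$$

*For the remaining parts, suppose also that values are MCAR.*

*(b) For every $Q\succeq0$,*

$$
R_Q(\hat\Sigma_{obs})\le R_Q(\hat\Sigma_M)\le R_Q(\hat\Sigma_{PD}).
$$

*Both inequalities are strict if $Q_{jj}>0$ for some incomplete variable $Y_j$. The weak inequalities also hold for the MSE of each covariance $\Sigma_{1j}$.*

*(c) For every $Q\succeq0$,*

$$
V(\operatorname{tr}Q\hat\Sigma_{obs})\le V(\operatorname{tr}Q\hat\Sigma_M)\le V(\operatorname{tr}Q\hat\Sigma_{PD}).
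$$

*(d) If $\nu_j\le n_j-1$ for all $j$, then for every vector $a$,*

$$
|Bias(a'\hat\Sigma_Ma)|\le Bias(a'\hat\Sigma_{PD}a).
$$

Appendix MEANS proves part (a). Appendices DISTRIBUTION and COMPARISON prove the rest. In the bivariate MCAR case, the theorem ranks the MSEs of all five entries of $\mu$ and $\Sigma$.

The differences can be much larger than univariate results suggest. Suppose that $r$ cases are complete and $m=n-r$ are wholly missing, and use the Jeffreys prior. By equation (17) below, the relative bias of every variance is

$$
-\frac{m(n+r-1)}{nNr}\ \text{ under ML imputation},\qquad
\frac{m(p+1)}{N(r-p-2)}\ \text{ under PD imputation}.
$$

With $r=m=20$, the first is about $-4\%$ for every $p$. The second is $6\%$ for $p=1$ but $71\%$ for $p=10$.

## 3.2 Adjusted estimators

Von Hippel (2013) also varied the divisor of the ML variance, giving *ML-like* estimators, and considered stronger priors. Arbitrary adjustments need not obey the ranking: in Table 3b of that paper, the strongest prior beats unadjusted ML imputation for the variance in the smallest sample. We therefore compare estimators that have the same bias.

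Suppose that $r$ cases are complete and $m=n-r$ are wholly missing, with $p<r<n$. Let $\bar Y$ be the observed mean and $A$ the observed matrix of centered sums of squares and products. The three methods now take the following forms.

- The observed-data estimator is $(\bar Y,A/c_{obs})$.
- ML-like imputation draws cases from $N(\bar Y,A/c_M)$.
- PD imputation draws cases from $N(\mu^*,\Sigma^*)$. Here $\Sigma^*$ is inverse Wishart with scale $A$ and $c_{PD}+p+1$ degrees of freedom, so that its mean is $A/c_{PD}$, and $\mu^*\sim N(\bar Y,\Sigma^*/r)$.

**Theorem 2.** *In this setting, let $0<c_{PD}\le2r$ and $D\in\{1,2,\dots,\infty\}$. Put*

$$
c_M=\frac{Nc_{PD}}{n},\qquad c_{obs}=\frac{Nc_{PD}}{c_{PD}+m}.
$$

*(a) The three estimators of $(\mu,\Sigma)$ have the same bias, and every convex $\phi\ge0$ satisfies*

$$
\phi(\hat\Sigma_{obs})\le E[\phi(\hat\Sigma_M)\mid Y_{obs}]\le E[\phi(\hat\Sigma_{PD})\mid Y_{obs}].
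$$

*The MSEs for every $a'\mu$ are ranked in the same order.*

*(b) Suppose a standard deviation $(a'\Sigma a)^{1/2}$ is estimated under MI by averaging the completed-data standard deviations. Then $c_M$ and $c_{obs}$ can instead be chosen, depending only on $r$, $m$ and $c_{PD}$, so that its three estimators have equal bias and MSEs ranked in the same order.*

The proof is in Appendix ADJUSTMENT. For $p=1$, the notation of von Hippel (2013) gives $c_{PD}=r-3+\nu_{prior}$. The theorem thus covers $3-r<\nu_{prior}\le r+3$, for every amount of missing data.

## 3.3 Limits of the ranking

Appendix EXAMPLES shows that four natural extensions of Theorem 1(b) are false.

1. The bound $\nu_j\le n_j+1$ cannot be raised to $n_j+2$.
2. MCAR cannot be weakened to missing at random.
3. The variance $a'\Sigma a$ cannot be replaced by an arbitrary covariance $a'\Sigma b$.
4. Without adjustment, the ranking can fail for the standard deviation, even when $p=1$.

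# 4 CONCLUSION

For normal data with a monotone pattern, the large-sample ranking holds exactly under condition (4). It holds for means under any missingness mechanism, and for variances and the covariance matrix as a whole under MCAR. The gap in the accuracy of variances persists with infinitely many imputations.

Our results concern point estimates only. We have not treated nonmonotone patterns, or regressions whose predictors are incomplete.

# APPENDIX MEANS

This appendix proves Theorem 1(a). All expectations are conditional on $Y_{obs}$.

The gamma-function formula for chi moments gives $E\chi_\nu^{-1}=1/E\chi_{\nu-1}\ge(\nu-1)^{-1/2}$. By (4), it follows that $\rho_j=\hat\sigma_j/E\sigma_j^*\le1$.

Generate an ML imputation $Y^M$ from standard normal errors $Z_{ij}$. Generate a PD imputation $Y^{PD}$ from the errors $\rho_jZ_{ij}+(1-\rho_j^2)^{1/2}\tilde Z_{ij}$, where $\tilde Z$ is an independent copy of $Z$. The $j$th posterior draw and the $j$th column of $\tilde Z$ are independent of each other, of $Z$, and of the earlier columns of $Y^{PD}$. So for each missing entry,

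$$
E(Y^{PD}_{ij}\mid Z)=\hat\alpha_j+\hat\beta_j'E(Y^{PD}_{i,<j}\mid Z)+\hat\sigma_jZ_{ij}.
$$

By induction on $j$, $E(Y^{PD}\mid Z)=Y^M$. The completed-data estimator of $\theta$ is affine in the imputed values. Coupling all $D$ imputations in this way and applying Jensen's inequality gives the second inequality. For $D=\infty$ the two estimators coincide.

Next let $\hat Y=EY^M$. Its $j$th column is $\hat\alpha_j\mathbf 1+\hat Y_{<j}\hat\beta_j$ plus the observed residual vector, padded with zeros. That vector is orthogonal to $\mathbf 1$ and, if $Y_j$ is incomplete, to every fully observed variable. Hence the means and coefficients computed from $\hat Y$ satisfy the same recursion in $(\hat\alpha_j,\hat\beta_j)$ as the population values do in $(\alpha_j,\beta_j)$. They are therefore the ML estimates. Thus $E\hat\theta_M=\hat\theta_{obs}$, and the first inequality is the usual Rao–Blackwell argument. ∎

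# APPENDIX DISTRIBUTION

This appendix derives a recursion for the distribution of all three covariance estimators under MCAR.

We take $D$ finite. First moments do not depend on $D$, and second moments are affine in $1/D$, so the moment bounds that we derive extend to $D=\infty$.

**Standardization.** Transform each case by $y\mapsto\mu+\Lambda y$, with $\Lambda$ nonsingular and lower triangular. This preserves the column space of each regression and multiplies its residuals by $\Lambda_{jj}$. Imputed residuals are symmetric about zero, so each estimator becomes $\Lambda\hat\Sigma\Lambda'$ in distribution. We therefore assume $\mu=0$ and $\Sigma=I$ until the last step of the next appendix.

Let $H$ be the $N\times n$ Helmert matrix. Its row $l$ is $h_l(1,\dots,1,-l,0,\dots,0)$, with $l$ ones and $h_l=\{l(l+1)\}^{-1/2}$. The rows are orthonormal and orthogonal to $\mathbf 1$.

For a data matrix $Y$, the first $r-1$ rows of $HY$ depend only on the first $r$ cases. Their Gram matrix is the centered cross-product matrix of those cases. So regression $j$ becomes a regression without intercept on the first $n_j-1$ rows, and the observed entries of $HY$ are independent standard normal.

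**States.** A state $(q,r)$ refers to the first $q$ variables and the first $r$ cases. We start at $(0,n_1)$ and reach $(p,n_p)$ by two kinds of step:

- an *add step* goes from $(j-1,n_j)$ to $(j,n_j)$;
- a *drop step* goes from $(q,r)$ to $(q,r-1)$ when $r>n_{q+1}$.

At state $(q,r)$, put $m=n-r$. In imputation $d$, split the first $q$ columns of $HY$ into the top $r-1$ rows $X$, which are observed, and the bottom $m$ rows $F_d$. Let $S$ be the leading $q\times q$ block of $N\hat\Sigma$. With $L$ the lower Cholesky factor of $G=X'X$, define

$$
U_d=F_dL'^{-1},\qquad K=L^{-1}SL'^{-1},\qquad t=\operatorname{tr}K,\qquad s=\operatorname{tr}K^2.
$$

Under either form of imputation, $K=I+D^{-1}\sum_dU_d'U_d$, so $t\ge q$.

Let $\mathcal F$ be the $\sigma$-field generated by $G,F_1,\dots,F_D$. It increases at every step, and $S$ is $\mathcal F$-measurable for all three methods. A subscript $+$ marks the value after a step.

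**Adding a variable.** Let $q=j-1$, $r=n_j$, $f=f_j$, $W=W_j$ and $z=L'\hat\beta_j$. Then $z\sim N(0,I_q)$ and $W\sim\chi^2_f$, independently of each other and of $\mathcal F$.

The last $m$ rows of $H$ have the form $(h\mathbf 1',H_2)$, where $h=(h_r,\dots,h_N)'$, and

$$
H_2H_2'=I-rhh',\qquad H_2\mathbf 1=-rh,\qquad r|h|^2=m/n.\tag{5}
$$

Let $e_d$ be the imputed values of $Y_j$ minus their fitted values $\hat\alpha_j+\hat\beta_j'Y_{<j}$. The observed residuals sum to zero, so the new column of $F_d$ is $U_dz+H_2e_d$.

Under ML imputation, $e_d=\hat\sigma_j\epsilon$. Under PD imputation,

$$
e_d=\sigma_j^*\big(\epsilon+r^{-1/2}\zeta_0\mathbf 1+C_dL'^{-1}\zeta\big).
$$

Here $\epsilon,\zeta_0,\zeta$ are independent standard normal. The matrix $C_d$ holds the predictors of the last $m$ cases, centered at their mean in the first $r$ cases. By (5), $H_2C_d=F_d$. Therefore $H_2e_d=\sqrt W\xi_d$, where

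$$
\xi_d\sim\frac{N(0,I-rhh')}{\sqrt r}\ \ (M),\qquad
\xi_d\sim\frac{N(0,I+U_dU_d')}{\chi_{\nu_j}}\ \ (PD),\tag{6}
$$

with numerator and denominator independent. Given $\mathcal F$, the $\xi_d$ are independent of each other and of $(z,W)$.

It follows that $U_{d+}=(U_d,\xi_d)$ and

$$
L_+=\begin{pmatrix}L&0\\z'&\sqrt W\end{pmatrix},\qquad
K_+=\begin{pmatrix}K&v\\v'&k\end{pmatrix},\tag{7}
$$

where $v=D^{-1}\sum_dU_d'\xi_d$ and $k=1+D^{-1}\sum_d|\xi_d|^2$. By (1), observed-data ML also satisfies (7), with $v=0$ and $k=N/r$. For all three methods, then,

$$
t_+=t+k,\qquad s_+=s+2|v|^2+k^2,\qquad S_{jj}=z'Kz+2\sqrt W\,z'v+Wk.\tag{8}
$$

*Table 1. Moments in an add step, conditional on $\mathcal F$.*

| | Observed-data ML | ML imputation | PD imputation |
|---|---|---|---|
| Mean of $k$ | $\dfrac Nr$ | $1+\dfrac{mN}{nr}=\dfrac Nr+\dfrac1n$ | $1+\dfrac{m+t-q}{\nu_j-2}$ |
| Variance of $k$ | $0$ | $\le\dfrac{2m}{Dr^2}$ | $\ge\dfrac{2m}{Dr^2}$ |
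| Mean of $vv'$ | $0$ | $\preceq\dfrac{K-I}{Dr}$ | $\succeq\dfrac{K-I}{Dr}$ |

The table follows from (5), (6) and $E\chi_{\nu_j}^{-2}=1/(\nu_j-2)\ge1/r$. For the PD variance, conditioning on the denominator in (6) gives

$$
V(|\xi_d|^2\mid\mathcal F)\ge2\operatorname{tr}\{(I+U_dU_d')^2\}\,E\chi_{\nu_j}^{-4}\ge2m/r^2.
$$

We write $\psi=E\,V(k\mid\mathcal F)$. We write $\gamma_j$ for the coefficient of $t$ in $E(k\mid\mathcal F)$, which is $1/(\nu_j-2)$ under PD imputation and zero otherwise.

**Dropping a case.** Multiplying $X$ on the left by a fixed orthogonal matrix preserves the joint law of the observed entries. It also preserves the Gram matrices used in the first $q$ regressions and hence, by (6), the conditional law of the imputed entries. So given $\mathcal F$, the matrix $XL'^{-1}$ is uniformly distributed among matrices with orthonormal columns.

Its last row $u'$ can therefore be represented as $u=g/(|g|^2+T)^{1/2}$. Here $g\sim N(0,I_q)$ and $T\sim\chi^2_{r-1-q}$ are independent of each other and of $\mathcal F$. The drop step leaves $S$ unchanged, while $G_+=L(I-uu')L'$. Thus

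$$
G_+^{-1}=L'^{-1}\Big(I+\frac{gg'}T\Big)L^{-1},\qquad
t_+=t+\frac{g'Kg}{T},\qquad
s_+=s+\frac{2g'K^2g}{T}+\frac{(g'Kg)^2}{T^2}.
$$

By (4), $T$ has at least five degrees of freedom. So $\eta_1=ET^{-1}=1/(r-q-3)$ and $\eta_2=ET^{-2}\ge\eta_1^2$ are finite. With $\kappa=1+\eta_1$,

$$
\begin{aligned}
E(G_+^{-1}\mid\mathcal F)&=\kappa G^{-1},&E(t_+\mid\mathcal F)&=\kappa t,\\
V(t_+\mid\mathcal F)&=(\eta_2-\eta_1^2)t^2+2\eta_2s,\qquad&E(s_+\mid\mathcal F)&=(1+2\eta_1+2\eta_2)s+\eta_2t^2.
\end{aligned}\tag{9}
$$

Note that

$$
\kappa\ge\frac{r-1}{r-2}\ge\frac r{r-1}.\tag{10}
$$

Since $\nu_j>4$, induction through (6)–(9) shows that all moments used below are finite.

# APPENDIX COMPARISON

This appendix proves Theorem 1(b)–(d). We treat the pairs $(obs,M)$ and $(M,PD)$ together. For either pair, $\delta$ denotes the value of a moment under the second method minus its value under the first.

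**Step 1. The traces.** We claim that at every state $(q,r)$,

$$
\delta Et\ge0,\qquad\delta V(t)\ge0,\qquad\delta Es\ge\frac{2N}r\,\delta Et.\tag{11}
$$

All these quantities vanish at the initial state. Suppose (11) holds before a step. Then also $\delta Et^2\ge0$ and $\delta Es\ge0$.

In a drop step, (9) gives $\delta Et_+=\kappa\,\delta Et$ and $\delta V(t_+)\ge\kappa^2\delta V(t)$. Together with (10), it also gives

$$
\delta Es_+\ge\kappa^2\,\delta Es\ge\frac{2N}{r-1}\,\delta Et_+.
$$

In an add step, Table 1 gives $\delta Ek\ge0$, $\delta\psi\ge0$ and $\delta\gamma_j\ge0$. Its last row, with $\delta Et\ge0$, gives $\delta E|v|^2\ge0$. Since

$$
V(k)=\gamma_j^2V(t)+\psi,\qquad V(t_+)=(1+\gamma_j)^2V(t)+\psi,
$$

we have $\delta V(k)\ge0$ and $\delta V(t_+)\ge0$. Every method has $Ek\ge N/r$, so

$$
\delta Ek^2\ge\delta\{(Ek)^2\}\ge\frac{2N}r\,\delta Ek.\tag{12}
$$

Substituting into (8) completes the induction.

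**Step 2. Variances and covariances.** At add step $j$, equation (8) gives $ES_{jj}=Et+f_jEk$. Define

$$
\delta_j=\delta ES_{jj}=\delta Et+f_j\,\delta Ek\ge0.
$$

By Table 1, $\delta_j>0$ if $Y_j$ is incomplete.

For $i\le j$, let $\kappa_{ij}$ be the product of the factors $\kappa$ between add steps $i$ and $j$, with an empty product equal to 1. By (10), $\kappa_{ij}\ge n_i/n_j$. Put

$$
w_{ij}=w_{ji}=\frac{N\kappa_{ij}\delta_i}{n_i}\qquad(i\le j).
$$

We show that, for every $j$ and every $i<j$,

$$
\delta V(S_{jj})\ge4w_{jj},\qquad\delta\operatorname{Cov}(S_{ii},S_{jj})\ge0,\qquad\delta ES_{ij}^2\ge2w_{ij}.\tag{13}
$$

For the first bound, condition on $K_+$ in (8):

$$
V(S_{jj})=2Es+4f_jE|v|^2+2f_jEk^2+(1+f_j\gamma_j)^2V(t)+f_j^2\psi.\tag{14}
$$

By (11) and (12), the first and third terms contribute at least $4N\delta_j/n_j$ to the difference. The other terms contribute nonnegative amounts.

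For the second bound, iterate the conditional means in (8) and (9). The conditional mean of $S_{jj}$ just after add step $i$ is an affine function of the trace at that state, with constant coefficients. Therefore

$$
\operatorname{Cov}(S_{ii},S_{jj})=\kappa_{ij}(1+f_j\gamma_j)\Big\{\prod_{i<l<j}(1+\gamma_l)\Big\}\Big\{(1+f_i\gamma_i)(1+\gamma_i)V(t)+f_i\psi\Big\}.\tag{15}
$$

The last factor is $\operatorname{Cov}(t+f_ik,\,t+k)$, evaluated at add step $i$. Every factor is nonnegative and is at least as large for the second method.

For the third bound, follow $\pi_i=(SG^{-1}S)_{ii}$, the squared length of row $i$ of $LK$. When variable $i$ is added, (7) gives

$$
E\pi_i=Es+(f_i+1)E|v|^2+f_iEk^2,
$$

so $\delta E\pi_i\ge2N\delta_i/n_i$ by (11) and (12). Each drop step multiplies $E\pi_i$ by $\kappa$.

Each later add step increases $\pi_i$ by $(Lv)_i^2$, and $\delta E(Lv)_i^2\ge0$. This is clear for the pair $(obs,M)$. For $(M,PD)$, Table 1 and the identity $L(K-I)L'=S-G$ give $\delta E(Lv)_i^2\ge\delta_i/(Dr)$.

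Finally, at add step $j$ we have $S_{ij}=(LKz)_i+\sqrt W(Lv)_i$. Hence $ES_{ij}^2=E\pi_i+f_jE(Lv)_i^2$, which proves the third bound.

**Step 3. Biases.** Let $b_j=ES_{jj}-N$, and let $\lambda$ be 0 or 1. Suppose that $Ek\ge N/(r-\lambda)$ at every add step. By (10) and induction, $Et\ge qN/(r-\lambda)$ at every state, so

$$
ES_{jj}\ge N\,\frac{n_j-1}{n_j-\lambda}.
$$

We use this three times.

- With $\lambda=0$, it gives $b_j\ge-N/n_j$ for all three methods.
- Under PD imputation, $\nu_j\le r+1$ implies $Ek\ge1+m/(r-1)=N/(r-1)$. So $b_{j,PD}\ge0$.
- The same induction applies to the average of the expectations under $M$ and $PD$. If $m\ge1$, then $N/(nr)\ge1/(r+1)$. So when $\nu_j\le r-1$, the average of the two values of $Ek$ is at least
$$
1+\frac m2\Big(\frac1{r+1}+\frac1{r-3}\Big)\ge\frac N{r-1},
$$
and this also holds for $m=0$. Under the hypothesis of part (d), therefore, $b_{j,M}+b_{j,PD}\ge0$. Since $\delta_j\ge0$, we get $|b_{j,M}|\le b_{j,PD}$.

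We next show that

$$
\delta(b_ib_j)\ge-2w_{ij}\qquad(i\le j).\tag{16}
$$

For the pair $(M,PD)$, each PD bias is nonnegative and at least as large as the corresponding $M$ bias. So the difference is nonnegative unless $b_{i,M}$ and $b_{j,M}$ are both negative. In that case $|b_{i,M}|\le\delta_i$ and $|b_{j,M}|\le N/n_j$, so the difference is at least $-N\delta_i/n_j\ge-w_{ij}$.

For the pair $(obs,M)$, every add step has $\delta Ek=1/n$. Let $\tau$ be the value of $\delta Et$ just before add step $i$. Since $j-i+f_j\le f_i$,

$$
\delta_j\le\kappa_{ij}\Big(\tau+\frac{j-i+f_j}n\Big)\le\kappa_{ij}\delta_i.
$$

Consequently

$$
\delta(b_ib_j)\ge\delta_ib_{j,obs}+\delta_jb_{i,obs}\ge-\frac{N\delta_i}{n_j}-\frac{N\delta_j}{n_i}\ge-2w_{ij}.
$$

**Step 4. General $\Sigma$.** Let $\Delta=S-NI$ at the final state. Write $\Sigma=\Lambda\Lambda'$ with $\Lambda$ lower triangular, so that $N(\hat\Sigma-\Sigma)$ is distributed as $\Lambda\Delta\Lambda'$. Put $P=\Lambda'Q\Lambda\succeq0$.

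The law of $\Delta$ is invariant under changing the sign of any one variable. Hence $E\Delta=\operatorname{diag}(b_j)$, and $E\Delta_{ab}\Delta_{cd}=0$ unless each index occurs an even number of times. Expanding the trace gives

$$
N^2R_Q=\sum_jP_{jj}^2E\Delta_{jj}^2+\sum_{i\ne j}\Big\{P_{ij}^2E(\Delta_{ii}\Delta_{jj}+\Delta_{ij}^2)+P_{ii}P_{jj}E\Delta_{ij}^2\Big\}.
$$

By (13) and (16), for $i\ne j$,

$$
\delta E\Delta_{jj}^2\ge2w_{jj},\qquad\delta E(\Delta_{ii}\Delta_{jj}+\Delta_{ij}^2)\ge0,\qquad\delta E\Delta_{ij}^2\ge2w_{ij}.
$$

Therefore

$$
\delta R_Q\ge\frac2{N^2}\sum_{i,j}P_{ii}P_{jj}w_{ij}\ge0,
$$

and this bound does not depend on $D$.

For strictness, take the largest $j$ with $Q_{jj}>0$. Under the stated condition, $Y_j$ is incomplete, so $w_{jj}>0$. Also $P_{jj}=\Lambda_{jj}^2Q_{jj}>0$.

The MSE for $\Sigma_{1j}$ is $N^{-2}\Lambda_{11}^2\sum_l\Lambda_{jl}^2E\Delta_{1l}^2$, which is ranked term by term. This completes (b).

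Part (c) follows from (13) and

$$
N^2V(\operatorname{tr}Q\hat\Sigma)=\sum_{i,j}P_{ii}P_{jj}\operatorname{Cov}(S_{ii},S_{jj})+2\sum_{i\ne j}P_{ij}^2ES_{ij}^2.
$$

Part (d) follows from Step 3 and $Bias(a'\hat\Sigma a)=N^{-1}\sum_j(\Lambda'a)_j^2b_j$. ∎

# APPENDIX ADJUSTMENT

This appendix proves Theorem 2. We condition on $Y_{obs}$ and write $c=c_{PD}$.

One imputation gives $N\hat\Sigma=A+F'F$, where $F=H_2(Y_{imp}-\mathbf 1\bar Y')$ and $Y_{imp}$ holds the imputed cases. Let $Z$ be an $m\times p$ standard normal matrix. Then

$$
F'F\sim A^{1/2}Z'\Gamma ZA^{1/2},\qquad
\Gamma_M=\frac{\operatorname{diag}(r/n,1,\dots,1)}{c_M},\qquad\Gamma_{PD}=\Omega^{-1},\tag{17}
$$

where $\Omega$ is an independent $m\times m$ standard Wishart matrix with $c+m+1$ degrees of freedom. In particular, $E\Omega^{-1}=I/c$.

For ML-like imputation, (17) follows from (5). For PD imputation, (5) shows that the rows of $F$ are independent $N(0,\Sigma^*)$ given $\Sigma^*$. Integrating out $\Sigma^*$ gives a density proportional to $|I+FA^{-1}F'|^{-(c+m+p+1)/2}$. This is also the density of $\Omega^{-1/2}ZA^{1/2}$; these are the two mixture representations of the matrix $t$ distribution (Dickey 1967).

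We now construct a random orthogonal matrix $O$, independent of $Z$, such that

$$
E(O'\Omega^{-1}O)=\Gamma_M.\tag{18}
$$

This is a matrix form of the averaging argument of Marshall and Proschan (1965).

Both $\Gamma_M$ and $E\Omega^{-1}$ have trace $m/c$, and the first entry of $\Gamma_M$ is $r/(cN)$. Consider two choices of a unit vector $u$.

- If $u$ is fixed, then $Eu'\Omega^{-1}u=1/c\ge r/(cN)$.
- Let $u$ be an eigenvector for the largest eigenvalue of $\Omega$. That eigenvalue is at least the squared length of the first column of the Cholesky factor, which is $\chi^2_{c+2m}$ by the Bartlett decomposition. So $Eu'\Omega^{-1}u\le1/(c+2m-2)$. This is at most $r/(cN)$, because $c(m-1)\le2r(m-1)$.

Randomizing between these choices gives $Eu'\Omega^{-1}u=r/(cN)$. Let $O$ be uniformly distributed among orthogonal matrices with first column $u$. By rotational symmetry of the other columns, $E(O'\Omega^{-1}O)$ has the form $\operatorname{diag}(x,y,\dots,y)$. Its first entry and trace agree with those of $\Gamma_M$, which proves (18).

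Since $OZ$ is standard normal and independent of $\Omega$, the matrix $Z'O'\Omega^{-1}OZ$ has the law of $Z'\Gamma_{PD}Z$. Its conditional mean given $Z$ is $Z'\Gamma_MZ$. Coupling each imputation in this way and applying Jensen's inequality gives the second inequality in (a). Both imputation estimators have conditional mean $(1+m/c)A/N=A/c_{obs}$, which gives the first.

All three estimators of $\mu$ have conditional mean $\bar Y$. Their conditional covariance matrices are

$$
0\preceq\frac{mA}{DnNc}\preceq\frac{mA}{Dnrc}.
$$

This completes (a).

For (b), each completed-data standard deviation has the form $(a'Aa/N)^{1/2}\sqrt{1+B}$. By (17), the law of $B$ does not depend on $a$, $p$ or the data. The coupling gives

$$
EB_M=EB_{PD},\qquad E\sqrt{1+B_M}\ge E\sqrt{1+B_{PD}}>1.
$$

Increase $c_M$ until the two expected square roots agree. This cannot increase $E(1+B_M)$, so afterward $V(\sqrt{1+B_M})\le V(\sqrt{1+B_{PD}})$. Choose $c_{obs}$ so that the observed-data estimator equals the common conditional mean. The three estimators then have equal conditional means and ranked conditional variances, for every $D$. ∎

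# APPENDIX EXAMPLES

This appendix proves the four claims of Section 3.3. A strict reversal at $D=\infty$ also holds for all sufficiently large finite $D$.

**1. A stronger prior.** Let $p=2$, $\Sigma=I$, $n_1=n_2=r\ge6$, $\nu_1=\nu_2=r+2$ and $D=\infty$. There are no drop steps, so $E(K\mid Y_{obs})$ is a constant diagonal matrix. Its entries come from the first row of Table 1, which holds for any $\nu_j>2$. As $n\to\infty$ with $r$ fixed,

$$
\hat\Sigma_M\to G/r,\qquad\hat\Sigma_{PD}\to G/r+\operatorname{diag}(0,W_2/r^2)
$$

in mean square. For the variance of $Y_1+\varepsilon Y_2$, the difference $MSE_{PD}-MSE_M$ therefore tends to

$$
\frac{2\varepsilon^2}{r^2}E\Big[W_2\Big(\frac{G_{11}}r-1\Big)\Big]+O(\varepsilon^3)=-\frac{2(r-2)}{r^3}\varepsilon^2+O(\varepsilon^3).
$$

This is negative for small $\varepsilon>0$.

**2. Values missing at random.** Let $Y_2=\beta Y_1+\epsilon$, with $Y_1$ and $\epsilon$ independent standard normal. Take $n\ge7$, $D=\infty$ and the Jeffreys prior. Delete the last value of $Y_2$ exactly when the sample variance $s_1^2$ of $Y_1$ is below 1.

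By Table 1, $J=\hat\Sigma_{22,PD}-\hat\Sigma_{22,M}$ is positive on that event and zero otherwise. By equivariance,

$$
\hat\Sigma_{22,M}-\Sigma_{22}=\beta^2(s_1^2-1)+\beta T_1+T_0,
$$

where $(J,s_1^2,T_0,T_1)$ is square integrable and its law does not depend on $\beta$. So for the variance of $Y_2$,

$$
MSE_{PD}-MSE_M=2\beta^2E[J(s_1^2-1)]+O(\beta),
$$

which is negative for large $\beta$.

**3. A single covariance.** Let $p=3$, $\Sigma=I$, $n_1=n_2=n$ and $n_3=7$, with any $D$, and let $n\to\infty$. Consider

$$
\operatorname{Cov}(n^{1/4}Y_1+Y_3,\ n^{1/4}Y_1-Y_3)=\sqrt n\,\Sigma_{11}-\Sigma_{33}.
$$

At state $(2,7)$ we have $K_{obs}=(N/n)K_M$, and (9) gives $Et_M=2(n-4)/3$. Moreover $t_M=2+\operatorname{tr}(G^{-1}F'F)$, where $G$ is Wishart with six degrees of freedom and $F$ is an independent standard normal matrix. Hence $Es\le Et^2=O(n^2)$.

By (14) and Table 1, the MSEs of $\hat\Sigma_{33,obs}$ and $\hat\Sigma_{33,M}$ differ by $O(1/n)$. Both biases equal $2/3+4/7-1=5/21$, up to $O(1/n)$.

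For $\Sigma_{11}$, the biases are $-1/n$ under $obs$ and $0$ under $M$, and the MSEs differ by $O(1/n^2)$. By (15), the estimates of $\Sigma_{11}$ and $\Sigma_{33}$ are uncorrelated. So for the covariance above,

$$
MSE_M-MSE_{obs}=-\frac{10}{21\sqrt n}+O(1/n),
$$

which is eventually negative.

**4. The standard deviation.** Let $p=1$, $n_1=r$, $n=2r$ and $D=\infty$. Both $\hat\sigma_{obs}$ and $\hat\sigma_M$ have the form $c\sqrt{W_1/r}$. The MSE is quadratic in $c$ and is minimized at

$$
c=\frac{\sqrt r\,E\chi_{r-1}}{r-1}=1+\frac1{4r}+o(1/r).
$$

Observed-data ML has $c=1$. ML imputation has $c=E\sqrt{rk/N}$, with $k$ taken from one imputation.

By (6), $rk/N$ has mean $1+1/(4r)+o(1/r)$, variance $1/(2r)+o(1/r)$, and third absolute central moment $O(r^{-3/2})$. A Taylor expansion gives $c=1+1/(16r)+o(1/r)$. For large $r$ this lies strictly between 1 and the optimum, so ML imputation has the smaller MSE.
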